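# A Short Proof of Exact Penalization over the Efficient Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dauer and Fosnaugh proved that Benson's function is an exact penalty for maximizing a convex function over the efficient set of a linear multiple objective program on a polytope. This paper derives their theorem from the definitions by one chain of inequalities, obtained by replacing each inefficient vertex with any point that dominates it. The argument is a shortened form of the known vertex proof for concave penalties. Under the same assumptions it shows that the two solution sets coincide and identifies the least penalty threshold.

**Key words:** Efficient set, linear multiple objective programming, exact penalty, convex maximization.

## 1. Introduction and Preliminaries

When several linear criteria compete, attention is usually confined to the alternatives at which no criterion can be raised unless another is lowered. Choosing among these efficient alternatives by means of a further function $\varphi$ is a nonconvex problem. It is therefore useful to know when the requirement of efficiency can be traded for a penalty term without changing the solutions.

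Benson [1] introduced a function $g$ which detects efficiency. Dauer and Fosnaugh [2, Theorem 4.2] showed that $g$ is an exact penalty when the feasible set is a polytope and $\varphi$ is convex. Their proof passes to the image of $(\varphi,-g)$ in the plane, shows that an associated convex set is a polyhedron, and supports that set at an efficient extreme point.

A shorter route is known. Le Thi, Pham Dinh and Muu [3, 4] treated the problem by d.c. programming and proved exactness for a concave minimization problem on a polytope with a nonnegative concave penalty. See also Yamamoto [5] and Le Thi, Pham Dinh and Huynh [6]. This route, called the vertex argument below, is the closest predecessor of the present proof. The idea of making a penalty large enough on finitely many vertices goes back at least to Raghavachari [7]. The passage from an inequality such as (3.2) below to exactness is also standard; see Dolgopolik [8].

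Here the vertex argument is reduced to a single estimate, and no result from the literature is assumed. Section 2 records what the definition of $g$ says about efficiency. Section 3 proves the theorem and compares the proof with the earlier ones. It also gives a short proof of [2, Theorem 4.3], in which $\varphi$ is a linear combination of the criteria and the feasible set is compact and convex. Section 4 determines the least threshold in the case of a polytope and a convex $\varphi$.

Let $X\subseteq R^n$ be nonempty, compact and convex, let $C$ be a $k$ by $n$ matrix, and let $e=(1,\ldots,1)^T\in R^k$. Vector inequalities are componentwise.

DEFINITION 1.1. A point $w\in X$ *dominates* $x\in X$ if $Cw\geqslant Cx$ and $Cw\neq Cx$. The *efficient set* $E$ consists of the points of $X$ which no point of $X$ dominates.

Any maximizer of $e^TCx$ over $X$ is efficient, so $E$ is nonempty. For a function $\varphi:X\to R$, the problem of interest is

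$$(P)\qquad \sup \varphi(x)\quad\text{subject to}\quad x\in E.$$

Its optimal value is denoted by $t^*$. In every case considered below $t^*$ is finite, since $\varphi$ is either linear, or convex on a polytope and hence bounded above by its largest value at a vertex.

## 2. Benson's Function

For $x\in X$ let

$$g(x)=\max\{e^TC(w-x): w\in X,\ Cw\geqslant Cx\}. \tag{2.1}$$

The maximum is taken over a compact set containing $x$. For $\lambda>0$ the penalized problem is

$$(P\lambda)\qquad \max\ \varphi(x)-\lambda g(x)\quad\text{subject to}\quad x\in X.$$

Only the following familiar property of $g$ is needed.

PROPOSITION 2.1. *The function $g$ is zero on $E$ and positive on $X\setminus E$.*

*Proof.* For $w$ feasible in (2.1) the vector $C(w-x)$ is nonnegative. The sum of its components is therefore positive if $w$ dominates $x$, and zero otherwise. □

## 3. Main Results

The first theorem contains [2, Theorem 4.2], which asserts that for all large $\lambda$ each optimal solution of $(P\lambda)$ is optimal for $(P)$. Continuity of $\varphi$, a standing assumption in [2], is not required.

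THEOREM 3.1. *Let $X$ be a polytope and let $\varphi:X\to R$ be convex. Then there is a $\mu\geqslant0$ such that, for every $\lambda>\mu$, problems $(P)$ and $(P\lambda)$ have the same optimal value and the same optimal solutions.*

*Proof.* Let $v_1,\ldots,v_m$ be the vertices of $X$. If $v_i$ is efficient put $w_i=v_i$; otherwise let $w_i$ be any point of $X$ which dominates $v_i$. Take $\mu\geqslant 0$ so large that

$$\varphi(v_i)\leqslant t^*+\mu\, e^TC(w_i-v_i),\qquad 1\leqslant i\leqslant m. \tag{3.1}$$

This is possible because $\varphi(v_i)\leqslant t^*$ at an efficient vertex, and the coefficient of $\mu$ is positive at every other vertex.

Write $x\in X$ as a convex combination $\sum a_iv_i$ and put $w=\sum a_iw_i$. Then $w\in X$ and $Cw\geqslant Cx$, so

$$\varphi(x)\leqslant\sum a_i\varphi(v_i)\leqslant t^*+\mu\, e^TC(w-x)\leqslant t^*+\mu g(x). \tag{3.2}$$

Hence, for $\lambda>\mu$, the function $\varphi-\lambda g$ is less than $t^*$ off $E$, where $g>0$. On $E$ it equals $\varphi$, whose supremum there is $t^*$. Both assertions follow. □

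The proof does not need either problem to have a solution. That both do can be read from the same construction. This recovers, for convex $\varphi$, the extreme point property due to Benson [1] and Bolintineanu [9].

COROLLARY 3.1. *Under the assumptions of Theorem 3.1, some vertex of $X$ solves $(P)$, and hence solves $(P\lambda)$ for every $\lambda>\mu$.*

*Proof.* Let $x=\sum a_iv_i$ be efficient. Then $w$ does not dominate $x$, so $\sum a_iC(w_i-v_i)=0$. Each term is nonnegative, and therefore $a_i=0$ whenever $v_i\notin E$. By convexity, $\varphi(x)\leqslant\max\{\varphi(v_i):v_i\in E\}$. Thus this maximum equals $t^*$. □

*Remark 3.1.* The proof in [2] relies on the continuity and concavity of $g$, the solvability of $(P)$, the biobjective reformulation, an extreme point lemma, a count of exposed faces, and a corollary on increasing $\lambda$. None of these is invoked above.

*Remark 3.2.* In its customary form, the vertex argument has four steps.

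(a) Prove that $g$ is concave.

(b) Deduce that $(P\lambda)$ is solved at a vertex.

(c) Show that for large $\lambda$ such a vertex is efficient, so that the two optimal values agree.

(d) Extend the conclusion to the optimal solutions which are not vertices.

In the proof of Theorem 3.1, the choice (3.1) and the line (3.2) take the place of (a), (b) and (c), and the last paragraph treats all points of $X$ at once. No optimal vertex is located for either problem. The program (2.1) is never solved, since one feasible point $w$ for it suffices.

The averaging which produces $w$ is the same device that proves concavity of $g$. The gain over the vertex argument is therefore one of economy, and no new principle is claimed. The list above describes the method in general and is not a line by line account of the texts of [3–6].

The last paragraph of the proof of Theorem 3.1 uses only Proposition 2.1 and the inequality $\varphi\leqslant t^*+\mu g$. When $\varphi$ is a linear combination of the criteria, this inequality holds without polyhedrality. The next result follows the idea of [2, Theorem 4.3], where $\lambda>\|\alpha\|_\infty$ is assumed. Its threshold is never larger than $\|\alpha\|_\infty$.

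THEOREM 3.2. *Let $X$ be compact and convex, let $\varphi(x)=\alpha^TCx$ with $\alpha\in R^k$, and put $\mu=\max\{0,-\alpha_1,\ldots,-\alpha_k\}$. For every $\lambda>\mu$, problems $(P)$ and $(P\lambda)$ have the same supremum and the same, possibly empty, set of optimal solutions.*

*Proof.* Given $x\in X$, let $w$ attain the maximum in (2.1). A point dominating $w$ would be feasible in (2.1) with a larger value, so $w\in E$. Since $C(w-x)\geqslant0$ and $-\alpha\leqslant\mu e$,

$$\varphi(x)=\varphi(w)-\alpha^TC(w-x)\leqslant t^*+\mu\,e^TC(w-x)=t^*+\mu g(x).$$

The last paragraph of the proof of Theorem 3.1 now applies. □

*Remark 3.3.* Neither assumption of Theorem 3.1 can simply be omitted. Example 4.1 of [2] has a linear $\varphi$ on a compact convex set which is not a polytope, and Example 4.2 of [2] has a continuous nonconvex $\varphi$ on a square. In both, the penalty fails to be exact for every $\lambda$.

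## 4. The Size of the Penalty Parameter

Any choice of the dominating points $w_i$ gives a valid threshold, and the best choice gives the least one. In general the least exact penalty parameter is a supremum of ratios over all infeasible points [8]. In the setting of Theorem 3.1 only the vertices matter. Define

$$\lambda^*=\max\left(\{0\}\cup\left\{\frac{\varphi(v_i)-t^*}{g(v_i)}: v_i\notin E\right\}\right).$$

PROPOSITION 4.1. *Let $X$ be a polytope and let $\varphi:X\to R$ be convex. If $\lambda>\lambda^*$, then $(P)$ and $(P\lambda)$ have the same optimal solutions. If $0<\lambda\leqslant\lambda^*$, then $(P\lambda)$ has an inefficient optimal solution.*

*Proof.* For each inefficient vertex $v_i$, choose $w_i$ to attain the maximum in (2.1) at $x=v_i$. Then $w_i$ dominates $v_i$, and $e^TC(w_i-v_i)=g(v_i)$ holds for all $i$. So (3.1) is satisfied with $\mu=\lambda^*$, which proves the first assertion.

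Now let $0<\lambda\leqslant\lambda^*$. For $x=\sum a_iv_i$, the point $w=\sum a_iw_i$ shows that $g(x)\geqslant\sum a_ig(v_i)$. Hence

$$\varphi(x)-\lambda g(x)\leqslant\sum a_i\bigl(\varphi(v_i)-\lambda g(v_i)\bigr),$$

and any vertex with the largest value of $\varphi-\lambda g$ solves $(P\lambda)$. This value is at most $t^*$ at each efficient vertex. It is at least $t^*$ at an inefficient vertex whose ratio equals $\lambda^*$. A best vertex can therefore be chosen inefficient. □

EXAMPLE 4.1. Consider the data of [2, Example 4.3]. The vertices of $X$ are $(-1,2)$, $(0,2)$, $(1,0)$ and $(-1,0)$, the matrix $C$ is the identity, and $\varphi(x)=-x_1$. The set $E$ is the segment joining $(0,2)$ and $(1,0)$, so $t^*=0$. At the inefficient vertices $(-1,2)$ and $(-1,0)$ the function $\varphi$ equals $1$, while $g$ equals $1$ and $3$ respectively. Thus $\lambda^*=1$. This is also the constant of Theorem 3.2 for $\alpha=(-1,0)^T$, so that constant cannot be lowered in general.

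*Remark 4.1.* Knowledge of $t^*$ is not needed to obtain a valid threshold. For any one efficient point $y$, a $\mu\geqslant0$ which satisfies (3.1) with $\varphi(y)$ in place of $t^*$ also satisfies it as written. This need only be checked at the inefficient vertices. It still involves all such vertices, and no claim of computational efficiency is made.
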